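# Corrupted Sensing through an Unknown Non-Linearity at the Linear Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex programming separates a structured signal from structured corruption once the number $m$ of linear Gaussian measurements passes a sharp threshold. When the corrupted measurements are quantized, existing guarantees require a known uniform quantizer, random dithering, and an unspecified multiple of this threshold. This paper shows that the linear threshold itself suffices when the measurements pass through an *unknown* increasing function, without dithering. For arbitrary structure-promoting norms, and under a tail condition on the corruption, both components are recovered with error $\tilde O(m^{-1/2})$. For sparse corruption of arbitrary magnitude, the signal is recovered with error $O(1/m)$, which is optimal in the proportional regime. The results are stable under quantization and noise. The main tool is an explicit formula that reconstructs the linear measurements from their order and signs. It uses no structure and works as soon as $m$ exceeds the square root of the signal dimension, which is necessary up to logarithms.

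## I. Introduction

In corrupted sensing, a structured signal $x^\star\in\mathbb R^n$ and a structured corruption $v^\star\in\mathbb R^m$ are to be estimated from
$$w=\Phi x^\star+\sqrt m\,v^\star+\mathbf n ,$$
where $\Phi$ is known and $\mathbf n$ is noise. If the norms $f$ and $g$ promote the two structures, a standard estimator is the constrained Lasso
$$\min_{x,v}\|w-\Phi x-\sqrt m\,v\|_2\quad\text{s.t.}\quad f(x)\le f(x^\star),\ \ g(v)\le g(v^\star).\tag{1}$$
For Gaussian $\Phi$, convex recovery has a phase transition at $m=d_f+d_g$, the sum of the statistical dimensions of the two tangent cones [2], [3], [4].

Sensors compress, saturate and quantize their input, so one actually observes
$$y=\mathcal Q(w)=\mathcal Q(\Phi x^\star+\sqrt m\,v^\star+\mathbf n).\tag{2}$$
Sun, Cui and Liu [1] asked whether the two components can still be separated. Their experiments showed that (1) fails when applied to $y$, for the hyperbolic tangent, the uniform quantizer and the sign function. They therefore turned to a dithered uniform quantizer of resolution $\Delta$. For noise level $\epsilon$ and $m\ge C(d_f+d_g)$, they proved an error bound of order $(\Delta+\epsilon)\sqrt{(d_f+d_g)/m}$. They left the one-bit and general non-linear models open.

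The difficulty is that the corruption enters before $\mathcal Q$. The input of $\mathcal Q$ then has an unknown distribution, so the histogram of $y$ does not determine $\mathcal Q$. We study the sharp form of the question:

*How many more measurements does corrupted sensing need when $\mathcal Q$ is unknown and there is no dither?*

For strictly increasing $\mathcal Q$, we show that to first order it needs none.

### A. Model Assumptions and Contributions

We make the following assumptions.

- The entries of $\Phi$ are i.i.d. $\mathcal N(0,1)$. The vectors $x^\star,v^\star,\mathbf n$ are fixed, with $\|x^\star\|_2=1$ and $\|\mathbf n\|_\infty\le\epsilon\le1$.
- The function $\mathcal Q$ is unknown and non-decreasing, and $t\,\mathcal Q(t)>0$ for $t\ne0$. No continuity is assumed.

The unit norm and the sign condition fix a gain and an offset that $\mathcal Q$ would otherwise absorb. Let $\Delta_B$ be the supremum of the lengths of intervals in $[-B,B]$ on which $\mathcal Q$ is constant, and let $\Delta=\Delta_\infty$. Thus $\Delta=0$ if $\mathcal Q$ is strictly increasing. Fix an arbitrarily small $\theta>0$. Our sample size condition is
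$$d_f+d_g\le(1-\theta)\,m.\tag{3}$$

There are three main results.

- **Blind linearization (Theorem 1).** Under a tail condition on the corruption, two matrix-vector products and a sort reconstruct $w$ with root mean square error $\tilde O(m^{-1/2}+\sqrt n/m+\Delta)$. No structure is used. This task is impossible for $m\le c\sqrt n$.
- **Structured corruption (Theorem 2).** Under (3) and the same tail condition, both $x^\star$ and $v^\star$ are recovered with error $\tilde O(m^{-1/2}+\Delta)+O(\epsilon)$. This holds for all norms $f,g$ and all $n$.
- **Gross sparse corruption (Theorem 3).** If $g=\|\cdot\|_1$, no tail condition is needed. Under (3), with $\Delta=\epsilon=0$, the signal error is $O(d_f/m^2)$, and hence $O(1/m)$. The theorem also covers coarse quantizers, including one-bit measurements.

### B. Related Works

*Quantized corrupted sensing.* Chen, Liu, Ding and Ng [5] made the guarantees of [1] uniform and extended them to generative priors, keeping the dithered uniform quantizer. Chen and Yuan [6] obtained near-optimal rates for known quantizers. In [7] the corruption is added after the non-linearity, so the input of $\mathcal Q$ remains Gaussian.

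*Unknown non-linearities.* The bounds of Plan and Vershynin [8], and their recent uniform versions [9], have order at least $\sqrt{d_f/m}$. They do not tend to zero when $m/d_f$ stays bounded. The closest work in spirit is that of Boufounos [10], who proposed decoding from the order of the measurements. One of his methods replaces $y$ by expected Gaussian order statistics, which linearizes (2) when there is no corruption or noise. With corruption, the required order statistics are unknown.

*Origins of the tools.* Horowitz [11] estimated an unknown transformation in fixed dimension by integrating an estimate of its derivative. Kong and Valiant [12] showed that signal strength can be estimated from about $\sqrt n$ samples. Sawaya, Uematsu and Imaizumi [13] used a noisy proxy for $\Phi x^\star$ to estimate the conditional mean of $y$, at a logarithmic rate, when $m\asymp n$. We also borrow Gaussian randomization [14], inverse density weighting [15], pairwise comparisons [16], and stagewise localization [17].

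### C. Organization

Section II collects preliminaries, Section III states the results, and Section IV concludes. The proofs are in the Appendixes.

## II. Preliminaries

Write
$$a=\Phi x^\star,\quad u=\sqrt m\,v^\star+\mathbf n,\quad w=a+u,\quad b=\operatorname{sign}(y),\quad L=\log m .$$
The rows of $\Phi$ are $\Phi_i$, the standard normal density is $\varphi$, and $\|\cdot\|$ is the Euclidean norm. Let
$$K=\{x:\ f(x)\le f(x^\star),\ \|x\|\le1\}.$$
Constants $c,C>0$ depend only on $\theta$ and, where it is assumed, on the parameter $\kappa$ of Condition 1 below. We always assume $m\ge C$. A decoder is *efficient* if it uses polynomially many arithmetic operations and $O(\log m)$ convex programs. Decoders may be randomized.

### A. Convex Geometry

Let $\mathcal T_f$ and $\mathcal T_g$ be the closed cones of descent directions of $f$ at $x^\star$ and of $g$ at $v^\star$. For a standard Gaussian vector $\xi$, the Gaussian width of a set $U$ is $\omega(U)=\mathbb E\sup_{h\in U}\langle\xi,h\rangle$. The statistical dimension of a closed convex cone $\mathcal C$ is $d(\mathcal C)=\mathbb E\|\mathrm{Proj}_{\mathcal C}\,\xi\|^2$. We put $d_f=d(\mathcal T_f)$ and $d_g=d(\mathcal T_g)$, and denote polar cones by $\mathcal C^\circ$.

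### B. Some Useful Facts

**Fact 1** [18]. For a non-zero closed convex cone $\mathcal C\subset\mathbb R^N$, we have $d(\mathcal C)+d(\mathcal C^\circ)=N$ and $0\le d(\mathcal C)-\omega^2(\mathcal C\cap\mathbb S^{N-1})\le1$.

**Fact 2** (Gordon [19]). For closed sets $U\subset\mathbb S^{n-1}$ and $V\subset\mathbb S^{m-1}$,
$$\mathbb E\min_{h\in U}\max_{\nu\in V}\langle\nu,\Phi h\rangle\ge\omega(V)-\omega(U),\qquad \mathbb E\max_{h\in U}\|\Phi h\|\le\sqrt m+\omega(U).$$
Both random variables are 1-Lipschitz in $\Phi$, so Gaussian concentration applies to them.

## III. Main Results

### A. Blind Linearization

Define the average tail function of the measurements and its density:
$$T(t)=\frac1m\sum_i\mathbb P(w_i>t),\qquad p(t)=\frac1m\sum_i\varphi(t-u_i).$$

**Condition 1.** For some $\kappa\in(0,1]$, we have $p(t)\ge\kappa T(t)$ for $t\ge0$ and $p(t)\ge\kappa(1-T(t))$ for $t\le0$.

*Remark 1 (Scope of the condition).* The Gaussian hazard rate is increasing, so every $u$ with $\|u\|_\infty\le R$ satisfies Condition 1 with $\kappa=\varphi(R)$. The $u_i$ may also be independent random variables, independent of $\Phi$. One then averages $p$ and $T$ over them, and the proofs of Theorems 1 and 2 are unchanged on the event (3). This covers Bernoulli–Gaussian corruption. For general $g$ some condition is necessary, because a sufficiently large dense corruption determines the order and signs of $w$ by itself.

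Our starting point is Stein's identity
$$\frac1m\sum_i\mathbb E\big[a_i\mathbf 1\{w_i>t\}\big]=p(t).\tag{4}$$
Partial sums of $a$, taken in the order of $y$, therefore estimate the density at each measurement. The gap between neighbouring measurements is about $1/(mp)$ on average, so adding up reciprocals should recover $w$. Since only partial sums are involved, a very noisy substitute $z$ for $a$ is enough.

Given $z\in\mathbb R^m$ and $\eta>0$, define $\hat w=\mathrm{Cal}_\eta(y,z)$ as follows. Call an index $j$ with $y_j>0$ *active* if $\#\{l:y_l\ge y_j\}\ge m\eta^2L$. For $y_i>0$, set
$$\hat w_i=\sum_{j\text{ active}:\ y_j\le y_i}\Big(\sum_{l:\ y_l\ge y_j}z_l\Big)^{-1},\tag{5}$$
with the convention $1/0=0$. For $y_i<0$, apply the same rule to $(-y,-z)$ and change the sign.

**Theorem 1 (Blind linearization).** *Assume Condition 1 and $\zeta:=(m^{-1/2}+\sqrt n/m+\Delta)\log^3m\le1$. Let*
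$$z=\frac{\Phi\Phi^Tb-(n-1)b}{m},\qquad \eta=L\Big(\frac1{\sqrt m}+\frac{\sqrt n}{m}\Big),\qquad \tilde w=\sqrt{\frac{|\langle z,b\rangle|}{m}}\ \mathrm{Cal}_\eta(y,z).$$
*Then $\|\tilde w-w\|\le C\zeta\sqrt m$ with probability at least $1-Cm^{-2}$.*

Any linear decoder that tolerates arbitrary perturbations of small Euclidean norm can now be run on $\tilde w$. In particular, by Lemma 1 below, the Lasso (1) applied to $\tilde w$ has error at most $C(\zeta+\epsilon)$ under (3).

The square root in Theorem 1 cannot be improved, even if $w$ is required only up to scale.

**Proposition 1.** *There are absolute constants $c,C$ such that the following holds for $C\le m\le c\sqrt n$. For every estimator $\tilde w(\Phi,y)$, there are a unit vector $x^\star$, a vector $u$ with $\|u\|_\infty\le1$, and an odd, strictly increasing $\mathcal Q$ such that $\inf_s\|s\tilde w-w\|\ge c\sqrt m$ with probability at least $1/3$.*

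### B. Recovery from Structured Corruption

Using the structure removes the restriction on $n$.

**Theorem 2 (Recovery at the linear threshold).** *Let $f$ and $g$ be arbitrary norms. Assume (3), Condition 1, and*
$$\zeta':=(m^{-1/2}+\Delta)\log^3m+\epsilon\le c .$$
*There is an efficient decoder, given $\Phi,y,f(x^\star),g(v^\star),\theta,\kappa$, whose output satisfies*
$$\|\hat x-x^\star\|+\|\hat v-v^\star\|\le C\zeta'$$
*with probability at least $1-Cm^{-2}$.*

*Remark 2 (Sharpness).* If $d_f+d_g\ge(1+\theta)m$, the constrained convex procedures fail with high probability even on exact linear data [3], [4, Theorem 1]. Theorem 2 thus covers their whole success region, up to the arbitrarily small margin $\theta$. For particular signal classes, non-convex methods may do better. In general, however, the leading constant cannot be lowered by any method: for $f=\|\cdot\|_2$ and $v^\star=0$, we have $d_f+d_g=n-\frac12$ and the signal is an arbitrary unit vector.

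*Remark 3 (Gaussian measurements).* Unlike the dithered results of [1], Theorem 2 cannot extend to all sub-Gaussian matrices. With Bernoulli entries, all signals $(\cos t,\sin t,0,\dots,0)$ with $0<t<\pi/4$ produce the same order and signs.

### C. Recovery from Gross Sparse Corruption

We now drop Condition 1. The size of a corruption that pushes one measurement beyond all the others is not identifiable, so we estimate only the signal.

**Theorem 3 (Gross sparse corruption).** *Let $g=\|\cdot\|_1$ and assume (3). There is a constant $B=B(\theta)$ with the following property. Suppose that*
$$\max(d_f,1)\le d\le m,\qquad \min(\Delta_B,1)+\epsilon\le W\le2 .$$
*Then an efficient decoder, given $\Phi,f(x^\star),\theta,d,W$ and only the order and signs of $y$, achieves*
$$\mathbb E\|\hat x-x^\star\|\le C\mathcal E,\qquad \mathcal E:=W\sqrt{\frac dm}+\frac{\sqrt{Wd}}{m}+\frac d{m^2}.$$

Saturation outside $[-B,B]$ has no effect on the bound.

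*Remark 4 (The three non-linearities of [1]).* Without noise, Theorem 3 gives error $O(d/m^2)$ for the hyperbolic tangent and $O(\sqrt{d/m})$ for the sign function. For the uniform quantizer with $\Delta+\epsilon\ge1/m$, it gives $O((\Delta+\epsilon)\sqrt{d/m})$. For the signal, this is the bound of [1] with the term $d_g$ removed and without dither.

When $W=0$, the output is the same for every admissible strictly increasing $\mathcal Q$. The guarantee therefore holds even if such a $\mathcal Q$ is chosen after $\Phi$. In this setting the rate is optimal, by a cell-counting argument of the kind used in [6].

**Proposition 2.** *Let $\max(4,\log m)\le s\le\min(m,n)$ and $u=0$. There is a distribution on $s$-sparse unit vectors, all with the same $\ell_1$ norm, such that for every $\Phi$ and every decoder,*
$$\mathbb E\,\sup_{\mathcal Q}\|\hat x-x^\star\|\ge c\,s/m^2 .$$
*Here $c$ is absolute, and $\mathcal Q$ ranges over the strictly increasing functions with $\mathcal Q(0)=0$.*

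*1) Examples.* Let $x^\star$ be $s$-sparse and $v^\star$ be $k$-sparse. With $\xi\sim\mathcal N(0,1)$, define
$$\psi(\beta)=\inf_{t\ge0}\big\{\beta(1+t^2)+(1-\beta)\,\mathbb E(|\xi|-t)_+^2\big\}.$$
Then $d_f\le n\psi(s/n)$ and $d_g\le m\psi(k/m)$ [18]. Taking $d=m$ in Theorem 3 gives the following.

**Corollary 1.** *Suppose $n\psi(s/n)+m\psi(k/m)\le(1-\theta)m$ and $\epsilon=0$. For every admissible strictly increasing $\mathcal Q$ and all corruption magnitudes, $x^\star$ is efficiently recovered with expected error $O(1/m)$. If $s\asymp m$, this order is minimax optimal.*

For $q\times q$ matrices of rank $r$ and the nuclear norm, the upper bound holds with $3r(2q-r)+1$ in place of $n\psi(s/n)$ [20].

## IV. Conclusion

An unknown increasing non-linearity does not raise the number of measurements needed for corrupted sensing, to first order, and dithering is not required. Some limitations remain. The corruption must be independent of $\Phi$. The decoders of Theorems 2 and 3 start from a list whose size is independent of the dimensions but grows rapidly as $\theta\to0$; Theorem 1 followed by the Lasso avoids this list. For coarse quantizers we do not claim optimal rates, and recovery of the corruption is proved only for fine ones.

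## Appendix A: Auxiliary Lemmas

**Lemma 1 (Linear stability; cf. [2]).** *Assume (3) and let $D=17/\theta$. With probability at least $1-Ce^{-cm}$, all $h\in\mathcal T_f$ and $e\in\mathcal T_g$ satisfy*
$$\|\Phi h\|\le3\sqrt m\,\|h\|,\qquad \|h\|+\|e\|\le \frac{D}{\sqrt m}\|\Phi h+\sqrt m\,e\|.\tag{6}$$
*If $g=\|\cdot\|_1$ and $S=\operatorname{supp}v^\star$, then also, for some $c_0=c_0(\theta)\in(0,1)$,*
$$\sum_{i\notin S}|\langle\Phi_i,h\rangle|-\sum_{i\in S}\operatorname{sign}(v_i^\star)\langle\Phi_i,h\rangle\ge c_0m\|h\|.\tag{7}$$

*Proof.* We have $\sqrt{m-d_g-1}-\sqrt{d_f}\ge(\theta m-1)/(2\sqrt m)$. Facts 1 and 2 therefore give, with the stated probability, the first inequality of (6) and the following property: each $h\in\mathcal T_f$ admits a unit vector $\nu\in\mathcal T_g^\circ$ with
$$-\langle\nu,\Phi h\rangle\ge\tfrac\theta4\sqrt m\,\|h\|.$$
Since $\langle\nu,e\rangle\le0$, the right side is at most $\|\Phi h+\sqrt m\,e\|$. The triangle inequality then bounds $\|e\|$ and proves (6).

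For (7), choose $\beta>0$ so small that $\psi\le\theta/2$ on $[0,2\beta]$. Suppose first that $|S|\ge\beta m$. Then $\nu=\nu_0/\|\nu_0\|$ for some $\nu_0\in\partial\|v^\star\|_1$, and $\|\nu_0\|\ge\sqrt{\beta m}$. The left side of (7) is at least $-\langle\nu_0,\Phi h\rangle$, which proves the claim.

If $|S|<\beta m$, enlarge $S$ to size $\lceil\beta m\rceil$ with arbitrary signs. This can only decrease the left side of (7), and (3) holds for the new cone with $\theta/2$ in place of $\theta$. ∎

Let $t_i=\sup\{t:\mathcal Q(t)\le y_i\}$ be the right endpoint of the cell containing $w_i$. Write $[t]_I$ for the point of an interval $I$ nearest to $t$. As $\mathcal Q$ is constant on $[w_i,t_i)$,
$$\big|[t_i]_I-[w_i]_I\big|\le\Delta_B\quad\text{for every closed interval }I\subset[-B,B].\tag{8}$$

**Lemma 2 (A short list).** *Fix $B,\tau>0$ and let $m$ be large. From the order of $y$ on any set of rows, one can compute a list of vectors with entries in $[-B,B]$, whose size depends only on $B$ and $\tau$. One member $\hat w$ satisfies $\sum_i|\hat w_i-[w_i]_{[-B,B]}|\le(\tau+\Delta_B)m$.*

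*Proof.* Sort the rows by $y_i$ and cut them into $P=\lceil8B/\tau\rceil$ consecutive blocks of size at most $\lceil m/P\rceil$. List all block-constant vectors with values in a $\tau/2$-net of $[-B,B]$. The sequence $[t_i]_{[-B,B]}$ is monotone in this order. Making it block-constant therefore costs at most $2B\lceil m/P\rceil\le\tau m/2$ in $\ell_1$. Rounding to the net and (8) complete the proof. ∎

Call $z$ a *$(\rho,\eta)$-proxy* if
$$\Big|\frac1m\sum_{i\in I}(z_i-\rho a_i)\Big|\le\eta\sqrt{|I|/m}\tag{9}$$
whenever $I$ indexes the $k$ largest or the $k$ smallest entries of $w$, for any $k$. If $\xi$ is a standard Gaussian vector independent of $w$, a union bound shows that with probability at least $1-m^{-2}$,
$$\Big|\sum_{i\in I}\xi_i\Big|\le3\sqrt{|I|L}\quad\text{for all these sets }I.\tag{10}$$

**Lemma 3 (Calibration).** *Assume Condition 1, $\eta\ge L/\sqrt m$ and $(\eta+\Delta)L^2\le1$. With probability at least $1-Cm^{-2}$, we have $\|w\|_\infty\le CL$ and $\kappa/2\le\langle a,b\rangle/m\le1$, and every $(\rho,\eta)$-proxy $z$ with $\kappa/2\le\rho\le1$ satisfies*
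$$\|\rho\,\mathrm{Cal}_\eta(y,z)-w\|\le C(\eta+\Delta)L^{3/2}\sqrt m .$$

*Proof.* Condition 1 gives $T(t)+1-T(-t)\le e^{-\kappa t}$ for $t\ge0$, which bounds $\|w\|_\infty$. By (4), $\langle a,b\rangle/m$ has mean $2p(0)\in[\kappa,0.8]$. It is an average of independent sub-Gaussian variables, so the second claim follows. For the last claim, symmetry lets us treat only the positive entries.

**Step 1: Concentration.** With probability at least $1-Cm^{-2}$, the following hold for all $t\ge0$ with $T=T(t)\ge L/m$:
$$\Big|\frac1m\sum_i\mathbf 1\{w_i\ge t\}-T\Big|\le C\sqrt{\frac{TL}m},\tag{11}$$
$$\Big|\frac1m\sum_ia_i\mathbf 1\{w_i\ge t\}-p(t)\Big|\le CL\sqrt{\frac Tm},\tag{12}$$
$$\Big|\frac1m\sum_i\frac{\mathbf 1\{0<w_i\le t\}}{p(w_i)}-t\Big|\le C\sqrt{\frac L{mT}}.\tag{13}$$
For fixed $t$, each is Bernstein's inequality. In (12), truncate $a_i$ at $3\sqrt L$, treat its positive and negative parts separately, and use (4). In (13), the mean is exactly $t$ and the summands are at most $1/(\kappa T)$. Their average second moment is $\int_0^t ds/p(s)\le1/(\kappa^2T)$.

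Apply these bounds at $t=0$ and at the points where $mT(t)$ is an integer. Each sum is monotone in $t$. Between consecutive points, the means change by at most $1/m$, $3\sqrt L/m$ and $C/(mT)$ respectively. This gives uniformity in $t$.

**Step 2: Variation over a cell.** The weights $\pi_i=\varphi(t-u_i)/(mp(t))$ sum to one and satisfy $\sum_i\pi_ie^{(t-u_i)^2/2}\le1/p(t)$. Jensen's inequality gives $|p'/p|\le\sqrt{2\log(1/p)}$. Similarly, (4) and the Gaussian moment generating function give $p/T\le\sqrt{2\log(1/T)}$. In particular $T(0)\ge c$, because $p(0)\ge\kappa/2$.

Hence $\log p$ and $\log T$ are $C\sqrt L$-Lipschitz on $\{t\ge0:T(t)\ge m^{-2}\}$. On a positive cell that contains a point with $T\ge1/m$, both $p$ and $T$ vary by a factor $1+O(\Delta\sqrt L)$.

**Step 3: Active entries.** Let $j$ be active and let $\ell_j$ be the left endpoint of its cell. Almost surely $\{l:y_l\ge y_j\}=\{l:w_l\ge\ell_j\}$. By (11) and monotonicity, $T(\ell_j)\ge\eta^2L/2$. Combining (9), (11), (12), Condition 1 and Step 2, we get
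$$\frac1m\sum_{l:\,y_l\ge y_j}z_l=\rho\,p(w_j)\Big(1+O\Big(\frac{\eta}{\sqrt{T(w_j)}}+\Delta\sqrt L\Big)\Big).$$
The relative error here is at most $C/\sqrt L\le1/2$.

For active $i$, the sum in (5) runs over all $j$ with $0<w_j\le t_i$. These satisfy $T(w_j)\ge T(w_i)/2$. Using (13) at $t_i\le CL$, we obtain
$$|\rho\hat w_i-w_i|\le\frac{CL\eta}{\sqrt{T(w_i)}}+C\Delta L^{3/2}.$$
If $w_i$ is the $k$-th largest entry, then $T(w_i)\ge k/(2m)$ by (11). The squared errors of the active entries thus sum to at most $CmL^3(\eta^2+\Delta^2)$.

**Step 4: Inactive entries.** There are fewer than $m\eta^2L$ inactive positive entries. Each receives the estimate of the largest active entry, or zero, so its error is at most $CL$. Together they contribute at most $CmL^3\eta^2$. ∎

## Appendix B: Proofs of Main Results

### A. Proof of Theorem 1

Write $\Phi\Phi^T=aa^T+\Gamma\Gamma^T$, where $\Gamma$ is an $m\times(n-1)$ standard Gaussian matrix independent of $a$. Condition on $a$. The vector $\gamma=\Gamma^Tb/\sqrt m$ is standard Gaussian and independent of $(I-bb^T/m)\Gamma$. Consequently
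$$z=\rho a+Ab+\sigma\Big(\xi-\frac{\langle\xi,b\rangle}{m}b\Big),$$
where
$$\rho=\frac{\langle a,b\rangle}m,\qquad A=\frac{\|\gamma\|^2-(n-1)}m,\qquad\sigma=\frac{\|\gamma\|}{\sqrt m},$$
and $\xi$ is a standard Gaussian vector independent of $(a,\gamma)$.

With probability at least $1-Cm^{-2}$, the event (10) holds and both $|A|$ and $\sigma\sqrt{L/m}$ are at most $C(\sqrt{nL}+L)/m$. This quantity is $o(\eta)$, so $z$ is a $(\rho,\eta)$-proxy and Lemma 3 applies.

Finally, $\langle z,b\rangle/m=\rho^2+A$. The prefactor in $\tilde w$ therefore equals $\rho(1+O(\eta))$. Since $\|w\|_\infty\le CL$, the theorem follows. ∎

### B. Proof of Theorem 2

We build a proxy from the structure, calibrate with it, and then remove the unknown scale.

**Step 1: A list containing a good signal.** Draw an independent copy $G$ of $\Phi$. For a small constant $\gamma>0$, put
$$\Phi'=\frac{\Phi+\gamma G}{\sqrt{1+\gamma^2}},\qquad \Phi''=\Phi-\frac G\gamma .$$
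These matrices are independent, and $\Phi'$ is standard Gaussian.

Use the exponential tail from Lemma 3, truncation at $CL$, and Hoeffding's inequality. For fixed $B$, with probability at least $1-Cm^{-2}$,
$$\frac1m\sum_i(|w_i|-B)_+^2\le Ce^{-\kappa B}+o(1).$$
In particular $\|w\|\le C\sqrt m$. Also $\|\Phi'x^\star-a\|\le4\gamma\sqrt m$ with probability at least $1-Ce^{-cm}$.

Choose $B$ large, and then $\tau,\gamma$ and the constant $c$ of the theorem small. The list of Lemma 2 then contains a vector within $\sqrt m/(8D)$ of $\Phi'x^\star+\sqrt m\,v^\star$. Solve (1) for each list member, using the matrix $\Phi'$ and the extra constraint $\|x\|\le1$. By (6), one of the resulting signals is within $1/4$ of $x^\star$.

**Step 2: Selecting a proxy.** Let $a'=Gx^\star$. Each candidate $x$ is a function of $(a,a',\Phi')$, and this triple is independent of $\Phi''(I-x^\star x^{\star T})$. Hence
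$$\Phi''x=\langle x,x^\star\rangle(a-a'/\gamma)+\sigma\xi ,$$
where $0\le\sigma\le C$, and $\xi$ and $a'$ are standard Gaussian vectors independent of $w$.

Put $\eta=L/\sqrt m$. By (10) and a union bound over the list, every $\Phi''x$ is a $(\langle x,x^\star\rangle,\eta)$-proxy. Applying (9) to the positive and to the negative entries gives
$$\big|\langle b,\Phi''x\rangle-\langle x,x^\star\rangle\langle a,b\rangle\big|\le2\eta m .$$
Select the candidate that maximizes $\langle b,\Phi''x\rangle$. As $\langle a,b\rangle\ge\kappa m/2$, it has $\rho:=\langle x,x^\star\rangle\in[1/2,1]$. By Lemma 3, the vector $\hat w=\mathrm{Cal}_\eta(y,\Phi''x)$ satisfies
$$R^\star:=\frac{\|\Phi x^\star+\sqrt m\,v^\star-\rho\hat w\|}{\sqrt m}\le C\zeta',\qquad\|\hat w\|\le C\sqrt m .$$

**Step 3: Removing the scale.** Solve the convex program
$$\max\ s-\frac{2D}{\sqrt m}\|\Phi x+\sqrt m\,v-s\hat w\|\quad\text{s.t.}\quad x\in K,\ \ g(v)\le g(v^\star),\ \ 0\le s\le1.$$
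Let $(\hat x,\hat v,\hat s)$ be a solution, and let $\hat R$ be its residual norm divided by $\sqrt m$. Comparison with $(x^\star,v^\star,\rho)$ gives
$$\hat s-\rho\ge2D(\hat R-R^\star).$$
If $\hat s\le\rho$, it follows that $\hat R\le R^\star$ and $\rho-\hat s\le2DR^\star$.

If $\hat s>\rho$, the pair $(\rho/\hat s)(\hat x,\hat v)$ is feasible, and its signal part has norm at most $\rho/\hat s$. By (6),
$$\hat s-\rho\le1-\rho/\hat s\le D(\hat R+R^\star).$$
Hence $\hat R\le3R^\star$ and $\hat s-\rho\le4DR^\star$.

In both cases $\|\Phi(\hat x-x^\star)+\sqrt m(\hat v-v^\star)\|\le CR^\star\sqrt m$. Another application of (6) completes the proof. ∎

### C. Proof of Theorem 3

The decoder alternates between signal and non-linearity. A signal estimate of accuracy $\delta$, together with about $1/\delta$ fresh rows, locates most measurements to a small fraction of $\delta$. Linear decoding then improves the signal. When $m\gg d$, a second kind of step takes over at the finest scales.

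**Step 1: Setup.** Choose constants in the following order.

- Put $\alpha=\theta/2$, $\gamma=(c_0/12)^2$ and $\lambda=1/\lceil24/c_0\rceil$.
- Take $B\ge2$ with $\mathbb P(|a_1|>B-1)\le\gamma/8$.
- Take an integer $A\ge2$ with $9/(A-1)^2\le\gamma/4$.
- Put $\delta_0=\min\{0.01,\ \lambda/B,\ 1/(2A)\}$.

Let $\delta_j=(2/3)^j\delta_0$ and $\nu_j=\delta_j/\mathcal E$. Let $J$ be the first index with $\nu_J\le1$.

Permute the rows uniformly at random. Set aside an initial batch of size $\lfloor\gamma m/48\rfloor$ and, for each $j<J$, a batch of size
$$M_j=\lfloor\gamma m\,\nu_j^{-1/4}/48\rfloor .$$
The batches contain at most $\gamma m/4$ rows in total. Each has at least $c\sqrt m$ rows, since $\nu_j\le m^2$. The remaining rows are the *main rows*.

Call row $i$ *clean* if $v_i^\star=0$. The cone $\mathcal T_g$ contains all vectors supported on $S$ and orthogonal to $\operatorname{sign}(v^\star)$. Thus $|S|\le d_g+1$, and at least $\theta m-1$ rows are clean. Outside an event of probability $Ce^{-c\sqrt m}$, the following hold: (6) and (7) are valid, at most $\gamma m/4$ rows have $|a_i|>B-1$, and every batch has a clean fraction of at least $\alpha$.

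We use the following consequence of (6) and (7).

*Claim.* Let $E$ be a set of at most $\gamma m$ rows that contains all batches. Suppose that $\hat w_i=a_i+\tilde u_i+e_i$ for $i\notin E$, where $\tilde u_i$ lies between $0$ and $\sqrt m\,v_i^\star$, and $\sum_{i\notin E}|e_i|\le\tau m$. If $x$ minimizes
$$\sum_{i\text{ main}}|\hat w_i-\langle\Phi_i,x\rangle|\tag{14}$$
over a subset of $K$ containing $x^\star$, then $\|x-x^\star\|\le4\tau/c_0$.

To prove this, put $h=x-x^\star$ and consider the change of (14) from $x^\star$ to $x$. A row outside $E$ contributes at least its term in (7) minus $2|e_i|$. A row in $E$ contributes at least its term in (7) minus $2|\langle\Phi_i,h\rangle|$. By Cauchy–Schwarz and (6),
$$0\ge c_0m\|h\|-2\tau m-6\sqrt\gamma\,m\|h\| .$$
Since $6\sqrt\gamma=c_0/2$, the claim follows.

**Step 2: Initialization.** Let $q$ be the average of $b_l\Phi_l$ over the initial batch, whose size we denote by $M$. Then $q=\mu x^\star+q'$, where $q'$ is centered Gaussian with covariance at most $I/M$. Moreover $\mathbb E\mu=\frac2M\sum_l\varphi(u_l)\ge2\alpha\varphi(1)$, so $\mu\ge c$ with probability at least $1-Ce^{-cm}$. Let $c_1$ be a sufficiently small constant.

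- If $d\le c_1m$, let $x_0$ maximize $\langle q,x\rangle$ over $K$. Here $\mathbb E\sup_{x\in K}\langle q',x-x^\star\rangle\le2\sqrt{d/M}$.
- If $d>c_1m$ and $W\le c_1$, apply Lemma 2 to the main rows with $\tau=c_1$, and minimize (14) over $K$ for each list member. By the Claim, one solution is within $\delta_0^2/4$ of $x^\star$. Let $x_0$ maximize $\langle q,x\rangle$ over these solutions, which are independent of $q$.
- If $d>c_1m$ and $W>c_1$, then $\mathcal E\ge c$ and the theorem is trivial.

In the first two cases, Gaussian concentration gives $\langle x_0,x^\star\rangle\ge1-\delta_0^2/2$ with probability at least $1-Ce^{-cm}$. Hence $\|x_0-x^\star\|\le\delta_0$.

Stage $j$ will return a point $x_{j+1}$ of
$$K_j=\{x\in K:\|x-x_j\|\le\delta_j\}.$$
If any operation in the stage is undefined, it returns $x_j$. The stage *succeeds* if $\|x_{j+1}-x^\star\|\le\delta_{j+1}$.

In Steps 3 and 4, condition on the partition into sets, the main rows and the earlier batches. Write $\delta=\delta_j$ and $M=M_j$, and assume $\|x_j-x^\star\|\le\delta$. With $\bar x=x_j/\|x_j\|$, we have
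$$x^\star=\rho\bar x+\sigma e,\qquad 0\le\sigma\le\delta,\qquad 1-\delta^2\le\rho\le1,$$
for a unit vector $e\perp\bar x$. For rows $l$ of batch $j$, the variables $z_l=\langle\Phi_l,\bar x\rangle$ and $\xi_l=\langle\Phi_l,e\rangle$ are independent standard normals, and $w_l=\rho z_l+\sigma\xi_l+u_l$.

**Step 3: Local calibration.** This step is used if $\lambda\delta\ge(m/d)(W+1/m)$. In that case $\Delta_B+\epsilon\le\lambda\delta$. Define
$$\hat H(s,t)=\frac1{8\delta M}\sum_l\frac{\mathbf 1\{|z_l-s|\le4\delta,\ w_l>t\}}{\varphi(z_l)} .$$
The decoder can evaluate this at $t=0$, and at $t=t_i$ for each main row $i$. Indeed, almost surely $w_l>t_i$ is equivalent to $y_l>y_i$.

With $U$ uniform on $[-4\delta,4\delta]$, we have $\mathbb E\hat H(s,t)=H(\rho s-t)$, where
$$H(r)=\frac1M\sum_l\mathbb P(r+\rho U+\sigma\xi_l+u_l>0).$$
The function $H$ is continuous and non-decreasing, whatever the corruption. Clean rows with $|\xi_l|\le1$ show that $H'\ge\alpha/(16\delta)$ almost everywhere on $[-\delta,\delta]$.

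Call a grid point $s\in\lambda\delta\mathbb Z\cap[-B,B]$ *good* if
$$\sup_t|\hat H(s,t)-H(\rho s-t)|<\alpha\lambda/32 .$$
The summands of $\hat H$ and its variance are at most $C/(\delta M)$. Apply Bernstein's inequality at a constant number of values $t\in[-\infty,\infty]$, equally spaced in $H$, and use monotonicity in $t$. This shows that each grid point is good with probability at least $1-Ce^{-cM\delta}$.

For a main row $i$, let $I_i$ be the interval of half-length $A\delta$ centered at the point of $\lambda\delta\mathbb Z$ nearest to $\langle\Phi_i,x_j\rangle$. Let $\hat w_i$ be the first $s\in I_i\cap\lambda\delta\mathbb Z$ such that
$$\hat H(s,t_i)\ge\hat H(0,0),\tag{15}$$
or the right endpoint of $I_i$ if there is none. Let $x_{j+1}$ minimize (14) over $K_j$.

To apply the Claim, put four groups of rows in $E$:

1. the batches;
2. the rows with $|a_i|>B-1$;
3. the rows with $|\langle\Phi_i,x_j-x^\star\rangle|>(A-1)\delta$;
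4. the other rows for which $I_i$ contains a grid point that is not good.

Each of the first three groups has at most $\gamma m/4$ rows, the third by (6). Outside these groups, $a_i\in I_i\subset[-B,B]$. Each $I_i$ contains a constant number of grid points and is independent of batch $j$. By Markov's inequality, with probability at least $1-Ce^{-cM\delta}$, the fourth group has at most $\gamma m/4$ rows and the point $0$ is good.

Now let $i\notin E$. For $s\in I_i$ we have $|\rho s-s|\le B\delta^2\le\lambda\delta$. The slope bound shows that (15) holds when $s\ge t_i+2\lambda\delta$ and fails when $s\le t_i-2\lambda\delta$. Therefore $|\hat w_i-[t_i]_{I_i}|\le3\lambda\delta$. By (8),
$$\big|\hat w_i-[a_i+\sqrt m\,v_i^\star]_{I_i}\big|\le4\lambda\delta .$$
Since $a_i\in I_i$, the clipped value equals $a_i+\tilde u_i$ with $\tilde u_i$ between $0$ and $\sqrt m\,v_i^\star$. The Claim gives $\|x_{j+1}-x^\star\|\le16\lambda\delta/c_0\le2\delta/3$, so the stage succeeds.

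**Step 4: Pair comparisons.** This step is used in all other stages. Put $V=\max(W,\delta)$. The *bins* are the intervals of length $10V$ whose centers $o$ lie in $10V\mathbb Z\cap[-1,1]$. Every center satisfies
$$\mathcal Q(o-V)<\mathcal Q(o+V).\tag{16}$$
For $o=0$ this is the sign condition. For $o\ne0$ we have $V\le1/10$, and hence $\Delta_B\le V$.

*Forming pairs.* Using only the bin labels of the $z_l$ and the random order of the batch, form
$$N=\lfloor c_2\min(M,M^2V)\rfloor$$
disjoint pairs of rows that share a bin. Here $c_2\le\alpha/4$ is a small constant.

This is possible with probability at least $1-Ce^{-cN}$. Each bin has probability at least $cV$, and the first half of the batch puts at least $cM$ rows into bins. If these rows occupy fewer than $cM/2$ bins, they already supply the pairs. Otherwise, each row of the second half hits an occupied bin with probability at least $c'MV$, and Chernoff's bound supplies them.

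The random order is independent of the labels. Each successive pair therefore consists of two clean rows with conditional probability at least $\alpha^2/4$. With probability at least $1-e^{-cN}$, at least $\alpha^2N/8$ pairs are clean. Condition on the labels and on the order, so that the pairs are independent.

*The statistic.* For a pair $(i,l)$ put $r_{il}=\operatorname{sign}(y_i-y_l)\in\{0,\pm1\}$, and let
$$q=\frac1N\sum r_{il}\,(I-\bar x\bar x^T)(\Phi_i-\Phi_l)=\mu e+q',\qquad\mu=\frac1N\sum r_{il}(\xi_i-\xi_l).$$
Given all $z_l$ and $\xi_l$, the vector $q'$ is centered Gaussian with covariance at most $2I/N$. Monotonicity of $\mathcal Q$ gives $\mathbb E[r_{il}\xi_i]\ge0\ge\mathbb E[r_{il}\xi_l]$ for every pair.

Consider a clean pair in the bin with center $o$. Both $\rho z_i+u_i$ and $\rho z_l+u_l$ have density at least $c/V$ on $[o-3V,o+3V]$. Thus $|w_l-o|\le V$ with probability at least $c$. On this event, (16) shows that $\chi(t)=\operatorname{sign}(\mathcal Q(t)-y_l)$ increases by at least one across $[o-V,o+V]$. Hence
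$$\int_{o-2V}^{o+2V}\big(\chi(t+\sigma)-\chi(t-\sigma)\big)\,dt\ge2\sigma .$$
The non-decreasing function $R(s)=\mathbb E[r_{il}\mid\xi_i=s]$ therefore satisfies $R(1)-R(-1)\ge c\sigma/V$. It follows that
$$\mathbb E[r_{il}\xi_i]\ge\varphi(1)\big(R(1)-R(-1)\big)\ge c\sigma/V .$$

Put $\mathcal N=N\delta^2/V^2$, and suppose that $\sigma\ge\delta/10$ and $\mathcal N\ge Cd$. Sub-Gaussian concentration gives, with probability at least $1-Ce^{-c\mathcal N}$,
$$\mu\ge c\delta/V,\qquad\sup_{h\in\mathcal T_f,\ \|h\|\le1}\langle q',h\rangle\le\mu/100 .$$

*The update.* Let $x^+$ maximize $\langle q,x\rangle$ over $\{x\in K:\|x-\bar x\|\le1.01\delta\}$. This set contains $x^\star$, because $\|x^\star-\bar x\|\le1.01\sigma$. Let $x_{j+1}$ be the projection of $x'=(\bar x+x^+)/2$ onto $K_j$.

If $\sigma<\delta/10$, the triangle inequality gives $\|x'-x^\star\|\le0.61\delta$. Otherwise put $h=x^+-x^\star$. Then $\|h\|\le2.02\delta$, and optimality gives $\langle e,h\rangle\ge-\|h\|/100$. Hence
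$$\|x'-x^\star\|^2=\tfrac14\|x^+-\bar x\|^2-\langle\sigma e-(1-\rho)\bar x,\,h\rangle\le0.3\,\delta^2 .$$
Projection onto $K_j$ does not increase the distance to $x^\star$. The stage succeeds in both cases.

**Step 5: Summing over the stages.** Write $\nu=\nu_j$.

In a calibration stage, $m\delta\ge m/d$, and also $m\delta=m\nu\mathcal E\ge\nu d/m$. Thus $m\delta\ge\sqrt\nu$, and $M\delta\ge c\nu^{1/4}$.

In a pair stage, the inequality $\mathcal E\ge(d/m)(W+1/m)$ gives $\nu\le(m/d)^2/\lambda$. Thus $M\ge cd\nu^{1/4}$. There are two cases.

- If $\delta\ge W$, then $M^2\delta\ge cd\nu^{1/2}$, because $\mathcal E\ge d/m^2$.
- If $\delta<W$, the first two terms of $\mathcal E$ give $M\delta^2/W^2\ge cd\nu^{7/4}$ and $M^2\delta^2/W\ge cd\nu^{3/2}$.

So $\mathcal N\ge cd\nu^{1/4}$ whenever $\nu\ge C$.

Outside the exceptional events of Steps 1 and 2, the probability that stage $j$ is the first to fail is therefore at most $C\exp(-c\nu_j^{1/4})$. For $\nu_j<C$ this bound is trivial. After such a failure, the constraints $x_{i+1}\in K_i$ keep the final error below $\delta_j+\sum_{i\ge j}\delta_i=4\delta_j$. With $\hat x=x_J$, we conclude that
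$$\mathbb E\|\hat x-x^\star\|\le\mathcal E+C\mathcal E\sum_{j<J}\nu_je^{-c\nu_j^{1/4}}+Ce^{-c\sqrt m}\le C\mathcal E ,$$
since the $\nu_j$ form a geometric sequence and $\mathcal E\ge m^{-2}$. ∎

## Appendix C: Proofs of the Lower Bounds

### A. Proof of Proposition 1

Draw $x^\star$ uniformly from the sphere. In model 0, let $u=0$ and $\mathcal Q_0(t)=t$. In model 1, let the $u_i$ be independent random signs, and let $\mathcal Q_1$ be the increasing map that sends the law of $a_i+u_i$ to $\mathcal N(0,1)$. This map is odd and not linear. In both models $y\sim\mathcal N(0,I_m)$.

Given $\Phi$, the vector $a$ has the law of $(\Phi\Phi^T/n)^{1/2}X$, where $X$ consists of $m$ coordinates of a uniform point of $\sqrt n\,\mathbb S^{n-1}$. For $m\le n/2$, the law of $X$ is within $Cm/n$ of $\mathcal N(0,I_m)$ in total variation [21]. By Pinsker's inequality, $\mathcal N(0,\Sigma)$ is within $C\|\Sigma-I\|_F$ of $\mathcal N(0,I)$. Finally,
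$$\mathbb E\|\Phi\Phi^T/n-I\|_F^2=m(m+1)/n .$$
In both models, $(\Phi,y)$ is therefore within $Cm/\sqrt n$ of the same product law.

The two targets are $y$ and $\mathcal Q_1^{-1}(y)$. By the law of large numbers, with probability $1-o(1)$ they have norms of order $\sqrt m$ and span lines at an angle of at least $c$. No single line is close to both. The two success probabilities thus sum to at most $1+Cm/\sqrt n+o(1)\le4/3$. One model fails with probability at least $1/3$, and fixing $x^\star$ and $u$ in that model completes the proof. ∎

### B. Proof of Proposition 2

Work in the first $s$ coordinates. Let $h$ be uniform on the unit sphere of $\mathbf 1^\perp$, conditioned on $\|h\|_\infty\le6/\sqrt s$.

The conditioning event has probability at least $e^{-Cs}$. To see this, generate $h$ by centering and normalizing a Gaussian vector. The event occurs whenever $\lfloor s/2\rfloor$ prescribed coordinates lie in $[\frac12,1]$ and the others lie in $[-1,-\frac12]$.

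Put $x^\star=(7\cdot\mathbf 1/\sqrt s+h)/\sqrt{50}$. This is a unit vector with positive entries and constant $\ell_1$ norm. Every Euclidean ball of radius $r$ contains it with probability at most $(Cr)^{s-2}$.

The order and signs of $\Phi x^\star$ are determined by the position of $x^\star$ relative to $m(m+1)/2$ hyperplanes in $\mathbb R^s$. They take at most $(Cm^2/s)^s$ values. Choose $\mathcal Q$ so that it maps the measurements to their signed ranks. After fixing its randomness, the decoder has at most this many outputs. For $r=cs/m^2$ with $c$ small,
$$\mathbb P(\|\hat x-x^\star\|\le r)\le(Cm^2/s)^s(Cr)^{s-2}\le m^4(C'c)^{s-2}\le\tfrac12 ,$$
because $s\ge\max(4,\log m)$. ∎
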